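# WELL-BEHAVED ALGORITHMS EXIST FOR ALL POLYNOMIAL SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wozniakowski's analysis of iterations for $F(x;d)=0$ assumes that the computed value of $F$ is, up to a small relative error, its exact value at slightly perturbed $x$ and $d$. We ask for which $F$, and for which data vectors $d$, such an evaluation algorithm exists. We prove that it exists whenever $F$ is a polynomial in $x$ and $d$. The algorithm uses a bounded number of rounded arithmetic operations, comparisons and precomputed real constants, and it does not depend on the precision $\zeta$.

We then prove that a point on every connected component of the zero set can be computed in the same mixed sense, for one common perturbation of $d$. This takes $O(\log\log(\Lambda/\zeta))$ operations in working precision, where $\Lambda$ bounds the nonzero data and their reciprocals. This order is optimal already for $x^2=d$.

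All error bounds are componentwise, hold for all inputs, and have no second order terms. Their constants depend only on the dimensions and the degree. They come from resolution of singularities and are not estimated.

## 1. INTRODUCTION

The rounding error analysis of an iteration has to start from some knowledge of the computed function values. Wozniakowski (1975) lets $F$ depend on a data vector $d$ and assumes

(1.1) $\quad fl(F(x;d))=(I+\Delta F)\,F(x+\Delta x;\,d+\Delta d),$

where the three relative perturbations are bounded by constant multiples of the precision $\zeta$. From this he derives the well-behavior of Newton iteration. He regards (1.1) as a condition on the data vector, and he suggests minimizing the condition number over the data vectors which satisfy it. Later analyses also take the accuracy of the residual as a hypothesis (see Tisseur (2001)).

In this paper we ask whether (1.1) can always be met. This is easy if $d$ consists of all coefficients of a polynomial system. It is not clear if the coefficients are fixed, or are prescribed polynomials in a few parameters. The rounding errors may then destroy a singularity which no perturbation of $x$ and $d$ can remove.

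Section 2 describes the arithmetic. In Section 3 we show that a blow-up with a smooth center can be carried out as a stable pivoting step. Section 4 shows how to move an error out of one variable into another. In Section 5 these facts and Hironaka's theorem give our main result: **every polynomial map has a well-behaved evaluation algorithm of bounded length.** Thus every data vector in which $F$ is polynomial satisfies (1.1), including the empty one. Section 6 gives a well-behaved solver for polynomial systems which needs no initial approximation and no assumption on the conditioning.

The closest work on evaluation is that of Demmel, Dumitriu and Holtz (2005). They ask which polynomials can be evaluated with a small *forward* relative error under arbitrary rounding errors, and they show that even $z_1+z_2+z_3$ cannot. By our result every such obstruction disappears when division and a backward error of order $\zeta$ are allowed. Beltrán, Noferini and Vannieuwenhoven (2021) formalize mixed stability with constants independent of the input, and give sufficient conditions for composing forward stable algorithms. We know of no earlier general existence theorem for algorithms of bounded length in this model. One can of course simulate higher precision, either by using the discrete structure of machine numbers (see Dekker (1971)) or digit by digit at a cost which grows with the precision. We do neither.

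For solving, Mastronardi and Van Dooren (2014) obtain componentwise mixed stability for quadratic equations. For one equation of higher degree, Tisseur and Van Barel (2020) work with another backward error, which Telen, Timme and Van Barel (2020) relate to the mixed one under additional assumptions. For systems, standard algebraic methods can be unstable (see Graf and Townsend (2024)). Doubly logarithmic operation counts are known in *exact* arithmetic (see Renegar (1987), (1989)). We obtain this order in working precision for all data.

Our results are existence theorems. The constants may be enormous, and they depend on the degree as well as on the dimensions, whereas Wozniakowski allows only the dimensions.

## 2. ARITHMETIC AND ADMISSIBLE DATA VECTORS

We work with real numbers and treat a complex number as a pair. The norm $\|\cdot\|$ is the maximum norm. Relative errors are measured by the distance of Olver (1978). We set $\rho(a,b)=|\log(a/b)|$ if $ab>0$, $\rho(0,0)=0$, and $\rho(a,b)=\infty$ otherwise. For vectors, $\rho$ is the maximum over the components. It satisfies the triangle inequality. Numbers at a finite distance have the same sign, and $\rho(a,b)\le\varepsilon\le1$ implies $|a-b|\le2\varepsilon|b|$.

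An algorithm may load real constants $c$ and perform the four arithmetic operations, with

(2.1) $\quad fl(c)=c(1+\delta),\qquad fl(a\pm b)=a(1+\delta)\pm b(1+\delta'),$

$\qquad\quad fl(ab)=ab(1+\delta),\qquad fl(a/b)=(a/b)(1+\delta).$

The errors satisfy $|\delta|,|\delta'|\le\zeta$ and are otherwise arbitrary at each operation. This includes the usual model $\delta=\delta'$. Comparisons and changes of sign are exact, and a comparison counts as an operation. A *finite algorithm* is a finite binary tree of such instructions which does not depend on $\zeta$.

**Definition 2.1**

A finite algorithm for a map $P$ is *well-behaved* if there exist $K$ and $\zeta_0>0$ with the following property. For every input $z$, every $0\le\zeta\le\zeta_0$ and all rounding errors, no division by zero occurs and the output $y$ satisfies

(2.2) $\quad \rho(y,P(\tilde z))\le K\zeta,\qquad \rho(\tilde z,z)\le K\zeta$

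for some $\tilde z$. A data vector $d$ is *admissible* for $F$ if the map $(x,d)\mapsto F(x;d)$ has a well-behaved finite algorithm. ■

Note that all components of $P$ share the same $\tilde z$. Condition (2.2) gives (1.1) with a diagonal $\Delta F$ and componentwise bounds.

Below, $\zeta$ is always assumed to be small enough. Neither this restriction nor the constants in $O(\zeta)$ depend on the input or on the rounding errors. A computed $\hat a$ is *absolutely accurate* if $\|\hat a-a\|=O(\zeta)$, and *relatively accurate* if $\rho(\hat a,a)=O(\zeta)$. We use two elementary facts.

(A) Let the denominator of a rational function $R$ have no zero on a compact set. For $a$ in this set, direct evaluation at an absolutely accurate $\hat a$ gives $R(a)$ with absolute accuracy. If $R$ has no zero on the set, the result is also relatively accurate.

(B) Products of relatively accurate numbers, and their quotients with nonzero divisors, are relatively accurate.

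Fact (A) holds because the computed value is a smooth function of $\hat a$ and of the rounding errors. Fact (B) follows from (2.1).

**Example 2.1**

Let $P(z)=z_1^2-2z_2^2-2z_1+4z_2-1$ for $z$ near $(1,1)$. At $(1,1)$, termwise evaluation may give a value of order $\zeta$, while (2.2) requires $O(\zeta^2)$.

Instead compute $u_i=fl(z_i-1)$. These numbers are exact at a point within $O(\zeta)$ of $z$, where $P=u_1^2-2u_2^2$. Suppose that $|u_1|\ge|u_2|$ and $u_1\ne0$. With $w=u_2/u_1$ we have $P=u_1^2v$, where $v=1-2w^2$. If $v$ is not small, (A) computes it with relative accuracy. If $v$ is small, it is a local coordinate in place of $w$, and its computed value becomes exact when $w$ moves by $O(\zeta)$. ■

The next section turns this into a general procedure.

## 3. BLOWING UP IN FLOATING POINT ARITHMETIC

Let $X$ be a smooth irreducible algebraic variety defined over $\mathbb R$, with real points $X(\mathbb R)$. Let $E=(E^1,\dots,E^l)$ be a list of smooth divisors. We call $(X,E)$ a *pair* if at every point there are local parameters in which the $E^i$ through that point are distinct coordinate hyperplanes.

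A blow-up $\sigma:X'\to X$ is *permissible* if its center $C$ is smooth, of positive codimension, and the parameters can be chosen so that $C$ is locally given by the vanishing of some of them. The strict transforms of the $E^i$ and the exceptional divisor then form a list $E'$, and $(X',E')$ is a pair.

A regular function on $X$ is *monomial* if it has no real or complex zero outside $E$. The local rings of $X$ are factorial, so such a function is locally a unit times a product of powers of the equations of the $E^i$. It remains monomial after a permissible blow-up. We use the following theorem of Hironaka (1964).

(H) *Every nonzero regular function $f$ on a pair becomes monomial after finitely many permissible blow-ups.*

This is the resolution of the marked ideal $(X,(f),E,1)$ in Włodarczyk (2005). See also Kollár (2007), Chapter 3.

We now say how a point of $X$ is stored.

**Definition 3.1**

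A *chart* $(U,a,e,B)$ consists of

- an affine open set $U\subset X$;
- generators $a=(a_1,\dots,a_s)$ of its coordinate ring;
- generators $e_i$ of the ideals of $E^i\cap U$;
- a compact set $B\subset U(\mathbb R)$.

A *record* of a point $p\in B$ consists of absolutely accurate values of $a(p)$ and relatively accurate values of $e(p)$. ■

The point may lie on $E$, in which case some $e_i(p)$ is stored as an exact zero. The stored value of $a(p)$ need not satisfy the equations of $U$. An algorithm knows the current chart from its position in the tree. The algorithms below accept a record with any fixed constant in its $O(\zeta)$ bounds.

**Lemma 3.1**

For every $b\in X(\mathbb R)$ let a chart $(U_b,a^b,e^b,B_b)$ be given such that $B_b$ is a neighborhood of $b$. A finite algorithm transforms a record of $p$ in a given chart $(U,a,e,B)$ into a record of $p$ in one of these charts.

**Proof**

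Let $b\in B$. The components of $a^b$ are regular at $b$, and the quotients $e_i^b/e_i$ are units at $b$. Each of them can be written as $R(a)$, where $R$ is a rational function whose denominator is nonzero at $a(b)$.

Choose $r_b>0$ so small that, on the closed cube with center $a(b)$ and radius $3r_b$, neither these denominators nor the functions representing the units vanish. Since $a$ embeds $U(\mathbb R)$ in $\mathbb R^s$, we may also require that every point of $U(\mathbb R)$ mapped into this cube belongs to $B_b$.

Finitely many of the open cubes of radius $r_b$ cover $a(B)$. The algorithm takes the first of their centers for which the computed value of $\|a(p)-a(b)\|$ is less than $fl(2r_b)$. For small $\zeta$ there is such a center, and it satisfies $\|a(p)-a(b)\|\le3r_b$. Now (A) gives $a^b(p)$ and the units, and (B) gives $e^b(p)$. ■

**Lemma 3.2**

From a record of $p$, a finite algorithm computes the values at $p$ of finitely many given monomial functions with relative accuracy.

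**Proof**

By Lemma 3.1 we may pass to a chart in which each function is a unit times a product of powers of the $e_i$. The unit is a polynomial in $a$ with no zero on $a(B)$. Apply (A) and (B). ■

**Lemma 3.3**

Let $\sigma:X'\to X$ be permissible and let $G$ be a finite list of monomial functions on $X$. A finite algorithm transforms a record of $p\in X(\mathbb R)$ into a record of a point $p'\in X'(\mathbb R)$ such that

(3.1) $\quad \rho\big(G(\sigma p'),G(p)\big)=O(\zeta).$

**Proof**

For $b\in X(\mathbb R)$ choose an affine neighborhood $U$ with étale coordinates $u=(u_1,\dots,u_n)$ vanishing at $b$. We take $U$ so small that:

(i) each $e_i$ can be taken to be $1$ or one of the $u_j$, and no $u_j$ is used twice;

(ii) $C\cap U$ is empty or has the ideal $(u_1,\dots,u_r)$;

(iii) each member of $G$ is a unit on $U$ times a product of powers of the $e_i$.

Call $u_j$ *old* if it is one of the $e_i$, and *new* otherwise. For some $\tau>0$, the map $u$ is a diffeomorphism of a compact neighborhood $W\subset U(\mathbb R)$ of $b$ onto $[-2\tau,2\tau]^n$. Let $B$ be the part of $W$ over $[-\tau,\tau]^n$. By Lemma 3.1 we may assume that the record of $p$ is in such a chart.

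If $C\cap U$ is empty, we take $p'=\sigma^{-1}p$ and append the equation $1$ for the exceptional divisor. Assume that it is not empty.

*Moving the point.* For an old coordinate let $\hat u_j$ be its stored, relatively accurate value. For a new coordinate let $\hat u_j$ be the absolutely accurate value given by (A). Since $\|\hat u-u(p)\|=O(\zeta)$, there is a unique $\tilde p\in W$ with

(3.2) $\quad u(\tilde p)=\hat u\quad$ exactly.

A regular function on $U$ is a Lipschitz function of $u$ on $W$. Hence the stored value of $a(p)$ is also absolutely accurate for $a(\tilde p)$. For the same reason the units in (iii) change by a relative amount $O(\zeta)$ from $p$ to $\tilde p$. So do the old coordinates, by the choice of $\hat u$. Therefore

(3.3) $\quad \rho(G(\tilde p),G(p))=O(\zeta).$

*Pivoting.* Find $k\le r$ for which $|\hat u_k|$ is largest. The variety

$$U'=\{(x,w)\in U\times\mathbb A^{r-1}:\ u_j(x)=w_ju_k(x)\ \text{ for } j\le r,\ j\ne k\}$$

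is an affine open subset of $X'$, and $(a,w)$ generates its coordinate ring. Put $w_j=\hat u_j/\hat u_k$ if $\hat u_k\ne0$. Otherwise $\hat u_1=\dots=\hat u_r=0$, and we put $w_j=0$. By (3.2), the point $p'=(\tilde p,w)$ lies in the compact subset of $U'(\mathbb R)$ given by $x\in W$, $\|w\|\le1$. Each $w_j$ is obtained with at most one rounding, so it is both relatively and absolutely accurate.

On $U'$ the exceptional divisor has the equation $u_k$. The strict transform of $\{u_j=0\}$ has the equation $1$ if $j=k$, the equation $w_j$ if $j\le r$ and $j\ne k$, and the equation $u_j$ if $j>r$. By (3.2) all these values at $p'$ are known with relative accuracy. Thus we have a record of $p'$, and (3.1) follows from (3.3). ■

The essential point is (3.2). A new coordinate may be computed with no correct digit. As usual in backward analysis (see Wilkinson (1963)), we declare it exact and move the point. The normal crossings condition guarantees that this move preserves everything which was already relatively accurate.

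## 4. RELATIVE SENSITIVITY OF SEMIALGEBRAIC FUNCTIONS

Section 3 moves all variables at once. To keep some of them fixed, and later to solve equations, we need to know how roots depend on parameters.

A map is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. It need not be continuous. A *Nash function* is a real analytic function which is algebraic over the polynomials. For the basic properties of both see Bochnak, Coste and Roy (1998). We use the Abhyankar–Jung theorem in the following form (see Parusiński and Rond (2012), Proposition 2.1). Braces denote convergent power series.

(AJ) *If the discriminant of a monic polynomial over $\mathbb C\{w_1,\dots,w_r\}$ is a monomial times a unit, then its roots lie in $\mathbb C\{w_1^{1/\ell},\dots,w_r^{1/\ell}\}$ for some $\ell$.*

The next lemma is a variant of the known rectilinearization theorems (see Parusiński (1994)). We include the proof because we need the $w_i$ to be rational.

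**Lemma 4.1**

Let $h:\mathbb R^m\to\mathbb R$ be semialgebraic. There is a finite partition of $\mathbb R^m$ into semialgebraic sets $S$, on each of which either $h=0$ or

(4.1) $\quad h(d)=t^\gamma\,\Psi(t),\qquad t_i=|w_i(d)|^{1/\ell}\in(0,\tau],\quad i=1,\dots,r.$

Here $\gamma\in\mathbb Z^r$, each $w_i$ is a quotient of polynomials with no zeros on $S$, and $\Psi$ is a Nash function with no zeros on a neighborhood of $[-\tau,\tau]^r$. If a number $\tau(\Psi)>0$ is assigned in advance to every Nash germ at $0$, we may require $\tau\le\tau(\Psi)$.

**Proof**

It suffices to cover every irreducible algebraic set $V\subset\mathbb R^m$ by finitely many such sets. We use induction on $r=\dim V$. The case of a point is clear, and by induction we may disregard any proper algebraic subset of $V$.

The graph of $h$ over $V$ has dimension $r$, so some polynomial vanishes on it but not on $V\times\mathbb R$. Hence, outside a proper algebraic subset, $h(d)$ is either zero or a root of a monic squarefree polynomial $Q\in\mathbb R(V)[y]$ with nonzero constant term. We may assume $\deg Q\ge1$.

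By Hironaka (1964), the field $\mathbb R(V)$ has a smooth projective model $X$ on which the zeros and poles of the discriminant and of the nonzero coefficients of $Q$ lie in a divisor with simple normal crossings. Outside a proper algebraic subset, points of $V$ correspond to points of the compact space $X(\mathbb R)$.

Fix $b\in X(\mathbb R)$ and local parameters $w_1,\dots,w_r\in\mathbb R(V)$ adapted to this divisor. Multiply the roots of $Q$ by a high power of $w_1\cdots w_r$. We obtain a monic polynomial over $\mathbb R\{w\}$ whose discriminant and constant term are monomials times units. By (AJ) there is $\ell$ such that, for every choice of signs, the substitution $w_i=\pm t_i^\ell$ splits it over $\mathbb C\{t\}$.

The roots divide the constant term, and their differences divide the discriminant. Hence all of them are monomials times units. Conjugation of the coefficients permutes the roots. A root which is not fixed differs from its conjugate by a monomial times a unit, so it is nonreal for all small positive $t$. Thus, for such $t$, the real roots of $Q$ are given by finitely many expressions $t^\gamma\Psi(t)$ with $\Psi$ real and $\Psi(0)\ne0$. Since $\mathbb R(V)$ is algebraic over $\mathbb R(w)$, each $\Psi$ is Nash.

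Choose $\tau$ small enough for all these $\Psi$, and take the coordinate neighborhood $\|w\|<\tau^\ell$ of $b$. Finitely many such neighborhoods cover $X(\mathbb R)$. Write their parameters as quotients of polynomials which do not vanish identically on $V$, and disregard the zeros of these polynomials. Every remaining point of $V$ satisfies $h(d)=0$ or one of finitely many conditions (4.1). Each condition defines a semialgebraic set. ■

**Corollary 4.2**

For every semialgebraic map $h:\mathbb R^m\to\mathbb R^q$ there are a finite list $G$ of polynomials and a constant $K>0$ such that

(4.2) $\quad \rho(h(d),h(d'))\le K\,\rho(G(d),G(d'))\quad$ for all $d,d'$.

**Proof**

Apply Lemma 4.1 to each component. Let $G$ contain polynomials whose signs determine the sets $S$, and the numerators and denominators of all $w_i$. If $\varepsilon=\rho(G(d),G(d'))$ is finite, then $d$ and $d'$ belong to the same $S$. In case (4.1) we get $\rho(t,t')\le2\varepsilon$ and $\|t-t'\|\le2\tau\varepsilon$. Since $\log|\Psi|$ is Lipschitz on $[-\tau,\tau]^r$, (4.2) follows. ■

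**Lemma 4.3**

Let $P(c,z)$ be a finite list of polynomials in $c\in\mathbb R^m$ and one further variable $z$. There are a finite list $G(c)$ of polynomials and constants $K,\varepsilon_0>0$ with the following property. If $\varepsilon=\rho(G(c),G(c'))\le\varepsilon_0$, then for every $z'\in\mathbb R$ there is $z\in\mathbb R$ such that

$$\rho\big(P(c,z),P(c',z')\big)\le K\varepsilon .$$

**Proof**

For each $c$, write $P_j(c,\cdot)$ as a number $\lambda_j$ times a product of real factors $z-\xi_i$ and $(z-\xi_i)^2+\eta_i^2$, $\eta_i>0$. A constant polynomial has no factors. Number the factors of all $P_j$ lexicographically by $j$, degree, $\xi$ and $\eta$. The *type* of $c$ is the list of the numbers of linear and quadratic factors of each $P_j$.

Let $h(c)$ consist of the indicator functions of the types, all $\lambda_j$, all $\eta_i$ and all differences $\xi_k-\xi_i$. Undefined entries are set to zero. This map is semialgebraic, and we take $G$ from Corollary 4.2. Then $\theta=\rho(h(c),h(c'))=O(\varepsilon)$, and we may assume $\theta\le1/8$. In particular $c$ and $c'$ have the same type.

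If there are no factors, take $z=z'$. Otherwise let $\xi_k(c')$ be nearest to $z'$ among all $\xi_i(c')$, and put $z=z'+\xi_k(c)-\xi_k(c')$. For every $i$,

$$\big|(z-\xi_i(c))-(z'-\xi_i(c'))\big|=\big|(\xi_k-\xi_i)(c)-(\xi_k-\xi_i)(c')\big|\le2\theta\,|(\xi_k-\xi_i)(c')|\le4\theta\,|z'-\xi_i(c')| .$$

Hence $\rho(z-\xi_i(c),\,z'-\xi_i(c'))\le8\theta$. Corresponding factors of $P_j(c,z)$ and $P_j(c',z')$ are therefore at distance at most $16\theta$, and their number is bounded. ■

## 5. WELL-BEHAVED EVALUATION

**Theorem 5.1**

Every polynomial map $P:\mathbb R^n\to\mathbb R^q$ of degree at most $D$ has a well-behaved finite algorithm. The constants $K$ and $\zeta_0$ and the bound on the number of operations depend only on $n$, $q$ and $D$.

Moreover, the algorithm reads $z_1,\dots,z_n$ in turn, and $\tilde z_i$ is determined by the part of the computation which precedes the reading of $z_{i+1}$.

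**Proof**

(i) First let $\|z\|\le2$, and allow the constants to depend on $P$.

We define lists $G_i$ of polynomials in $z_1,\dots,z_i$, omitting zero polynomials. Let $G_n$ consist of $P$ and $z_n$. For $1\le i<n$, let $G_i$ consist of $z_i$ and the list which Lemma 4.3 assigns to $G_{i+1}$. Let $G_0$ be empty.

We construct pairs $(X_i,E_i)$ and birational morphisms $\pi_i:X_i\to\mathbb A^i$ such that all members of $G_i\circ\pi_i$ are monomial. After its $i$-th stage the algorithm will hold a record of a point $p_i\in X_i(\mathbb R)$, and numbers $\tilde z_1,\dots,\tilde z_i$ will be determined such that

(5.1) $\quad \rho\big(G_i(\pi_ip_i),\,G_i(\tilde z_1,\dots,\tilde z_i)\big)=O(\zeta),\qquad \rho(\tilde z_j,z_j)=O(\zeta)\ \text{ for } j\le i.$

We start with a single point $X_0$.

Suppose that stage $i$ is complete. Make $X_i\times\mathbb A^1$ a pair with the divisors $E_i\times\mathbb A^1$ and $X_i\times\{0\}$. On this pair the functions

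(5.2) $\quad G_i\circ\pi_i\ \text{ and }\ z_{i+1}$

are monomial. Read $z_{i+1}$ and append it to both parts of the record. This gives a record of $(p_i,z_{i+1})$, with compact set $B\times[-2,2]$.

Apply (H) to the pullback of the product of the members of $G_{i+1}$. This defines $(X_{i+1},E_{i+1})$ and $\pi_{i+1}$. At each blow-up apply Lemma 3.3 to the pullback of the list (5.2). We arrive at a record of a point $p_{i+1}$. Write $\pi_{i+1}p_{i+1}=(c',z')$. By (3.1) and (5.1),

$$\rho\big(G_i(c'),\,G_i(\tilde z_1,\dots,\tilde z_i)\big)=O(\zeta),\qquad \rho(z',z_{i+1})=O(\zeta).$$

Lemma 4.3 with $c=(\tilde z_1,\dots,\tilde z_i)$ gives a number $\tilde z_{i+1}$ for which the first part of (5.1) holds at level $i+1$. For $i=0$ we simply take $\tilde z_1=z'$. Since the coordinate $z_{i+1}$ belongs to $G_{i+1}$, we also have $\rho(\tilde z_{i+1},z')=O(\zeta)$. This gives the second part.

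After stage $n$, Lemma 3.2 computes $P(\pi_np_n)$ with relative accuracy. Together with (5.1) this proves (2.2).

(ii) Now let $z$ be arbitrary. On reading $z_i$ put $\omega_i=z_i$ if $|z_i|\le1$, and $\omega_i=fl(1/z_i)$ otherwise. Let $J$ be the set of inverted indices. Under exact inversion,

$$P^J(\omega)=P(z)\prod_{i\in J}\omega_i^{D}$$

is a polynomial map. Apply (i) to the list of the $P^J$ for all subsets $J$. At the end select the appropriate $P^J$ and divide by $\prod_{i\in J}\omega_i^D$. By (B), (2.2) holds with $\tilde z_i=1/\tilde\omega_i$ for $i\in J$ and $\tilde z_i=\tilde\omega_i$ otherwise.

(iii) It remains to make the constants independent of $P$. Let $\mathcal P(c,z)$ be the general polynomial map of degree at most $D$ in $z$, whose coefficients $c=(c_1,\dots,c_k)$ are variables. It depends only on $n$, $q$ and $D$. Apply (i) and (ii) to $\mathcal P$, with $c$ read first.

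For the coefficient vector $c$ of the given $P$, perform the first $k$ stages in advance and without error. This is the case $\zeta=0$ of the construction. It gives an exact record of a point $p_k$ for which both distances in (5.1) vanish, so the coefficients are not perturbed.

Our algorithm for $P$ loads this record and the numbers $\omega_1,\dots,\omega_k$ as constants, and continues from stage $k+1$. There are finitely many charts, each with a compact set $B$. Hence the rounded constants form a record of the same $p_k$, with a bound $O(\zeta)$ independent of $c$. The later stages do not change the first $k$ perturbed variables. The output is therefore relatively accurate for $\mathcal P(c,\tilde z)=P(\tilde z)$, and all bounds depend only on $\mathcal P$. ■

**Corollary 5.2**

Let $F(x;d)$ be a real or complex system of $N$ polynomials of degree at most $D$ in $N$ unknowns $x$ and $m$ data $d$.

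(i) The data vector $d$ is admissible. Condition (1.1) holds for all $x$ and $d$ and all $\zeta\le\zeta_0$, with componentwise bounds. The constants and $\zeta_0$ depend only on $N$, $m$ and $D$.

(ii) If the stages which read $d$ are performed once and their results are kept, then $\Delta d$ is the same in all subsequent evaluations.

(iii) For each fixed $d$ there is an algorithm satisfying (1.1) with $\Delta d=0$. Its bounds depend only on $N$ and $D$, while the real constants which it loads depend on $d$.

**Proof**

For (i) and (ii) apply Theorem 5.1 to $z=(d,x)$. For (iii) apply it to $F(\cdot\,;d)$. In the complex case use real and imaginary parts. ■

Thus, for polynomial systems, the evaluation hypothesis in Wozniakowski's theorem on Newton iteration can always be met, with constants which may also depend on the degree. By (ii), the whole iteration can be made to see a single perturbed problem.

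Part (iii) settles the minimization proposed in his paper for such systems. The empty data vector is admissible, so the least condition number is zero. The ill-conditioning has been moved into the preparation of finitely many constants, which must be supplied to working precision.

**Example 5.1. Consistent Signs**

Numbers at a finite distance $\rho$ have equal signs. Hence Theorem 5.1 evaluates any fixed finite family of polynomial sign tests so that all answers, including zeros, are exact for one input $\tilde z$ with $\rho(\tilde z,z)\le K\zeta$. This kind of consistency is the aim of Guibas, Salesin and Stolfi (1989) in computational geometry. ■

## 6. WELL-BEHAVED SOLUTION OF POLYNOMIAL SYSTEMS

In this section an algorithm receives $\zeta>0$ as an input and may contain loops. The operations are still those of (2.1). Let $\Lambda(d)$ be the least $\Lambda\ge1$ such that all nonzero $|d_i|$ lie in $[1/\Lambda,\Lambda]$.

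Our plan is to compute the $w_i$ in (4.1) by Theorem 5.1. What remains is uniformly well-conditioned, and Newton iteration can finish the work.

**Lemma 6.1**

(i) For every Nash germ $\Psi$ at $t^0$ there is $\tau(\Psi)>0$ with the following property. If $\|t-t^0\|\le\tau(\Psi)$ and $t$ is known with absolute accuracy, then $\Psi(t)$ can be computed with absolute accuracy in $O(\log\log(1/\zeta))$ operations.

(ii) For fixed $\ell$ and a stored number $w\in[1/L,L]$, the root $w^{1/\ell}$ can be computed with relative accuracy in $O(\log\log(L/\zeta))$ operations. The error bound does not depend on $L$.

**Proof**

(i) We use the local form of the theorem of Artin and Mazur (see Bochnak, Coste and Roy (1998), Section 8.4). It says that $\Psi$ is a component of the solution $y(t)$, $y(t^0)=y^0$, of a square polynomial system $H(t,y)=0$ with $H_y'(t^0,y^0)$ invertible.

The Newton map $\Phi=y-(H'_y)^{-1}H$ is rational. There is $M$ such that, for $t$ in a compact neighborhood of $t^0$ and $\|y-y^0\|\le1/M$, its denominator is nonzero and

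$$\|\Phi(t,y)-y(t)\|\le M\|y-y(t)\|^2 .$$

Choose $\tau(\Psi)$ so that $t$ lies in this neighborhood and $\|y(t)-y^0\|\le1/(8M)$. Iterate from $fl(y^0)$, and let $\beta_k$ be the error of the $k$-th computed iterate. Then $\beta_0\le1/(4M)$. By (A), $\beta_{k+1}\le M\beta_k^2+M'\zeta$ as long as $\beta_k\le1/(2M)$. If $8MM'\zeta\le1$, induction gives

$$\beta_k\le\frac{2^{-2^k}}{2M}+2M'\zeta\le\frac1{2M}.$$

It suffices to reach $2^{-2^k}\le\zeta$. The steps can be counted by repeatedly squaring $3/4$ until the result is below $\zeta$.

(ii) After taking a reciprocal if necessary, we may assume $w\ge1/2$. Compute $b_0=fl(2)$ and $b_{j+1}=fl(b_j^2)$ until $b_J\ge w$. Then $J=O(\log\log(L/\zeta))$.

Start from $s=fl(1)$. For $j=J-1,\dots,0$ make the following trial twice: form $s'=fl(sb_j)$, and replace $s$ by $s'$ if the computed value of $(s')^\ell$ does not exceed $w$.

Put $v=w^{1/\ell}/s$. Initially $1/3\le v\le2b_J$. An accepted trial decreases $v$ and leaves $v\ge1-O(\zeta)$. A rejected trial at level $j$ shows that $v\le2b_j$. Two accepted trials turn $v\le2b_{j+1}$ into $v\le2+O(\zeta)\le2b_j$. Hence $1/3\le v\le5$ at the end.

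The number $v^\ell=w/s^\ell$ lies in a fixed compact interval, and (B) computes it accurately. Cover this interval by finitely many of the neighborhoods given by (i) for the function $t^{1/\ell}$, and select one as in Lemma 3.1. Compute $v$ and multiply by $s$. ■

**Theorem 6.1**

Let $h(c,d)$ be a semialgebraic map on $\mathbb R^k\times\mathbb R^m$. There are $K\ge1$ and $\zeta_0>0$, depending only on $h$, with the following property. For every $c$ there are a number $\Gamma\ge1$ and an algorithm which, for all $d$ and $\zeta\le\zeta_0$, returns $y$ such that

(6.1) $\quad \rho(y,h(c,\tilde d))\le K\zeta,\qquad\rho(\tilde d,d)\le K\zeta$

for some $\tilde d$. It performs at most $K\log\log(\Gamma\Lambda(d)/\zeta)$ operations.

**Proof**

Apply Lemma 4.1 to the components of $h$, with $\tau(\Psi)$ from Lemma 6.1. Let $G(c,d)$ be the list formed in the proof of Corollary 4.2. Evaluate $G(c,\cdot)$ by Theorem 5.1, whose bounds do not depend on $c$.

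We make one modification. Whenever a computed sum or difference of $a$ and $b$ has modulus less than $fl(\zeta\max(|a|,|b|))$, we replace it by zero. The change can be charged to the larger operand, so (2.1) still holds with $3\zeta$ in place of $\zeta$. We therefore obtain $G(c,\tilde d)$ with relative accuracy, where $\rho(\tilde d,d)=O(\zeta)$.

Suppose that $L\ge1/\zeta$ and that the nonzero operands of an operation have moduli in $[1/L,L]$. Due to the modification, a nonzero result has modulus in $[L^{-3},L^3]$. Choose $\Gamma$ to bound the nonzero rounded constants of the algorithm and their reciprocals. The number of operations is bounded. Hence the nonzero computed values of $G$, and their computed quotients, have moduli in $[1/L,L]$ with $\log L=O(\log(\Gamma\Lambda(d)/\zeta))$.

The computed signs are those of $G(c,\tilde d)$. For each component of $h$ they identify the set $S$ which contains $(c,\tilde d)$. If the component vanishes on $S$, return zero. Otherwise compute the $w_i$ by (B), the $t_i$ by Lemma 6.1(ii), and $\Psi(t)$ by Lemma 6.1(i). Since $\Psi$ has no zero on $[-\tau,\tau]^r$, its value is relatively accurate. Now (4.1) and (B) give (6.1). ■

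**Example 6.1. Roots of a Scalar Polynomial**

Take no parameters $c$. Let $h$ map the coefficients of a monic complex polynomial to the list of its roots, repeated according to multiplicity and ordered lexicographically by real and imaginary part. Then (6.1) gives the element-wise mixed stability of Mastronardi and Van Dooren (2014) for every fixed degree, deterministically and in working precision. ■

We now turn to systems. Let $Z(d)=\{x\in\mathbb R^N:F(x;d)=0\}$, and let $\nu(d)$ be its number of connected components. Real solutions may disappear under a perturbation of $d$. We do not want an algorithm to take advantage of this, so we require that the number of components does not decrease.

**Theorem 6.2**

Let $F(x;d)$ be a real system of $N$ polynomials of degree at most $D$ in $x\in\mathbb R^N$ and $d\in\mathbb R^m$. There is an algorithm which, for every $d$ and every $\zeta\le\zeta_0$, returns a possibly empty list $x_1,\dots,x_r$ with the following property. For some $d^*$ with $\rho(d^*,d)\le K\zeta$,

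(i) $r=\nu(d^*)\ge\nu(d)$;

(ii) there are points $\alpha_1,\dots,\alpha_r$, one in each component of $Z(d^*)$, such that $\rho(x_j,\alpha_j)\le K\zeta$.

The algorithm performs at most $K\log\log(\Gamma\Lambda(d)/\zeta)$ operations. Here $K$ and $\zeta_0$ depend only on $N$, $m$ and $D$, and $\Gamma$ depends only on $F$.

**Proof**

Regard the coefficients of $F$ as parameters $c$. By Hardt's theorem (see Bochnak, Coste and Roy (1998), Section 9.3), the space of all $(c,d)$ has a finite semialgebraic partition such that, over each part, the family of zero sets is semialgebraically a product. Hence $\nu(c,d)$ is a bounded semialgebraic function. Moreover, there are finitely many semialgebraic maps $\alpha_j(c,d)$, the first $\nu(c,d)$ of which lie one in each component.

For $\varepsilon>0$ choose $d^*=d^*(c,d,\varepsilon)$ to maximize $\nu(c,d^*)$ subject to

(6.2) $\quad \rho(d^*,d)\le\log(1+\varepsilon).$

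This condition is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection, so we may take $d^*$ to be a semialgebraic map. Put $d^*=d$ for $\varepsilon\le0$.

Let $h(c,(d,\varepsilon))$ consist of the points $\alpha_j(c,d^*)$ and the indicator functions of the conditions $\nu(c,d^*)=j$. This map depends only on $N$, $m$ and $D$. Let $K_1$ be its constant in Theorem 6.1.

Run the algorithm of that theorem on $(d,\varepsilon)$ with $\varepsilon=fl(4K_1\zeta)$. It computes $h(c,(\tilde d,\tilde\varepsilon))$ with relative accuracy, and so it determines $r$ exactly. For small $\zeta$,

$$\rho(d,\tilde d)\le K_1\zeta\le\log(1+\tilde\varepsilon)\le8K_1\zeta .$$

Thus the original $d$ is among the candidates in the definition of $d^*=d^*(c,\tilde d,\tilde\varepsilon)$. This gives $\nu(d^*)\ge\nu(d)$ and $\rho(d^*,d)\le9K_1\zeta$. Finally, $\Lambda(d,\varepsilon)\le\Lambda(d)/\zeta$, which gives the operation count. ■

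Complex systems are covered by separating real and imaginary parts. Every output of the algorithm satisfies

$$F(x_j+\delta x_j;\,d+\delta d)=0,$$

with componentwise relative perturbations of order $\zeta$ and with the same $\delta d$ for all $j$. This is well-behavior in Wozniakowski's sense, with zero in place of his $O(\zeta^2)$. Every isolated zero of $F(\cdot\,;d^*)$ is a component and is therefore found. The conclusion also holds at multiple zeros and when $\mathrm{cond}(F;d)\ge1/\zeta$, although the forward error may then be large.

We finish by showing that the operation count has the right order. Lower bounds of this kind are classical (see Renegar (1987)), and we give a proof for our error measure.

**Lemma 6.2**

Let $\Lambda\ge4$ and $0<\varepsilon\le1$. Suppose that, in exact arithmetic and with at most $k$ operations, an algorithm returns for every $d\in[1,\Lambda]$ a number $x$ with $\rho(|x|,\sqrt d)\le\varepsilon$. Then $\log(\Lambda/\varepsilon)\le55\cdot8^k$.

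**Proof**

There are at most $2^k$ paths. On each of them the output is a rational function $R=f_1/f_2$ with $\deg f_i\le2^k$.

Put $d=s^2$. On a set $A\subset[1,2]$ of measure at least $2^{-k-1}$, the path and the sign of the output are fixed. We may assume that the sign is positive. The nonzero polynomial $g(s)=f_1(s^2)-sf_2(s^2)$ then satisfies $|g(s)|\le\varepsilon|g(-s)|$ on $A$. The Remez inequality gives

$$\max_{[-2,2]}|g|\le(16/|A|)^{\deg g}\,\sup_A|g| .$$

Hence $\log_2(1/\varepsilon)\le(k+5)(2^{k+1}+1)\le15\cdot8^k$.

Next put $\lambda=\log d$ and $n=2^{k+1}$, and fix a path. Its function $R$ has at most $n$ zeros and poles $r_i$, counted with multiplicity. For each $r_i\ne0$ remove the interval $|\lambda-\log|r_i||<1$. On each of the at most $n+1$ remaining intervals, $\log|d-r_i|$ differs by at most $1$ from $\lambda$ or from a constant. So $\log|R|-\lambda/2$ differs by at most $n$ from an affine function whose slope has modulus at least $1/2$.

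This path can therefore serve a set of $\lambda$ of measure at most $2n+4(n+1)^2\le40\cdot4^k$. Summing over the paths gives $\log\Lambda\le40\cdot8^k$. ■

Exact arithmetic is a special case of (2.1). For $F(x;d)=x^2-d$, the conclusion of Theorem 6.2 gives the hypothesis of Lemma 6.2 with $\varepsilon=2K\zeta$. Hence any algorithm with that conclusion needs, in the worst case, a number of operations of order $\log\log(\Lambda/\zeta)$.

We do not know how fast the best constant $K$ in Theorem 5.1 grows with the dimensions, or whether it can be made independent of the degree.
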